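# The Price of Nonnegativity in Gauss–Seidel Algorithms for Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interlaced Gauss–Seidel algorithm for a factorized system $WHy=c$ converges at a rate $\varrho_{\max}$ that depends on the factorization. Chang, Wu, and Wang, who tested it on nonnegative factors, asked how small this rate can be made. We study their question for exact nonnegative factorizations whose inner dimension equals the rank $k$, with cost $1/(1-\varrho_{\max})$. For $k\ge6$, every such factorization can be rescaled to cost at most $k/2$ times as much as the unfactorized system. For even $k\ge 6$, the constant $k/2$ is optimal, even if the best nonnegative factorization is chosen. We then consider matrices with arbitrary prescribed singular values, constant leading singular vectors, and uniformly random remaining singular vectors. For these we give explicit lower and upper bounds on the optimal cost, each holding with probability at least $0.99$. The bounds match up to powers of a logarithm in the cost and in the leading singular value. In particular, the square-root speedup available with signed factors can be lost entirely on matrices whose entries are nearly constant.

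**Keywords:** Gauss–Seidel algorithm; nonnegative matrix factorization; condition number; lower bounds; random matrices

## 1. Introduction

Large data matrices are often stored as products of two factors. When the data are counts, intensities, or concentrations, the factors are commonly required to be nonnegative so that they can be interpreted. A regression problem can then be solved directly on the factors. Ma, Needell, and Ramdas [1] did this by interlacing Kaczmarz steps, and they observed experimentally that the factors can be much better conditioned than their product. Chang, Wu, and Wang [2] developed parallel Gauss–Seidel versions and applied them to a nonnegative factorization of real data. They closed by asking which factorization gives the best rate.

To state the question, let $V$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$. Randomized Gauss–Seidel on $V$ has the time scale $K(V)=\sum_i\sigma_i^2/\sigma_k^2$ [3]. On $V=WH$, the time scale is $\max\{K(W),K(H)\}$. With signed factors, splitting the singular value decomposition evenly gives the optimum $T_*(V)=\sum_i\sigma_i/\sigma_k$, which replaces every term by its square root. This paper studies the optimum $T_+(V)$ over exact nonnegative factorizations with inner dimension $k$.

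Our first result concerns the worst case. For every even $k\ge6$, among the rank-$k$ matrices that have such a factorization,

$$\sup_V \frac{T_+(V)}{K(V)}=\frac k2 .$$

Thus every nonnegative factorization of a matrix can be much slower than no factorization. One example has $K(V)=3k$ and $T_+(V)=k(k+1)$.

Our second result concerns $m\times n$ matrices, $m\ge n$, whose leading singular vectors are constant and whose other singular vectors are uniformly random. For every spectrum and every $s<n$, we give an explicit threshold $N_s$ and cost $\Phi_s$. Up to logarithmic factors, and with probability at least $0.99$, the cost $\Phi_s$ is attainable when $\sigma_1$ exceeds $N_s$ and cannot be beaten when $\sigma_1$ is below $N_s$. The main construction shares only the $s$ largest and the $s$ smallest singular values between the two factors.

Much of the theory of exact nonnegative factorization concerns existence [4] and uniqueness [5]. The closest quantitative work we know is that of Fawzi and Parrilo [6]. Their nonnegative nuclear norm $\nu_+(V)$ gives $T_+(V)\ge\nu_+(V)/\sigma_k$. They also prove $\nu_+(V)\le\sqrt k\|V\|_F$ whenever a nonnegative factorization of inner dimension $k$ exists. That lower bound therefore never exceeds $\sqrt{kK(V)}$ and cannot detect the loss of the square root. We go beyond it by controlling the smallest singular values of the factors.

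Several ingredients are borrowed. The balanced scaling and the first inequality in the proof of Theorem 1 are from [6], and forcing uniqueness by an identity submatrix is a form of separability [5]. Testing rank-one terms against a fixed matrix is the idea behind the hyperplane separation bound [7]. Rotating singular vectors into the nonnegative orthant, as in Theorem 2(c), is a familiar device; see, e.g., [8]. The lower estimate in Lemma 3 is of Kashin–Garnaev–Gluskin type [9].

Section 2 describes the algorithm, and Section 3 introduces the random model. Section 4 contains the lemmas and the two theorems. Section 5 derives their consequences for iteration counts, and Section 6 concludes.

## 2. Factorized Systems and the Gauss–Seidel Algorithm

All matrices are real, and inequalities between matrices are entrywise. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes absolute constants that may change between occurrences.

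### 2.1. The Cost of a Factorization

Let $\sigma_{\min}(A)$ be the smallest nonzero singular value of $A$, and put

$$K(A)=\frac{\|A\|_F^2}{\sigma_{\min}^2(A)},\qquad \varrho_A=1-\frac1{K(A)} .$$

Let $V\in\mathbb R^{m\times n}$ have rank $k\ge2$. A *factorization* always means $V=WH$ with $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{k\times n}$. Both factors then have full rank, as in [2]. We write $w_j$ for the columns of $W$ and $h_j^T$ for the rows of $H$. With $\varrho_{\max}=\max\{\varrho_W,\varrho_H\}$, the *cost* is

$$T(W,H)=\max\{K(W),K(H)\}=\frac1{1-\varrho_{\max}} .$$

Let $T_*(V)$ be the infimum of the cost over all factorizations, and $T_+(V)$ the infimum over those with $W,H\ge0$. If there are none, $T_+(V)=\infty$.

Since $\sigma_{\min}(W)\sigma_{\min}(H)\le\sigma_k$, the usual nuclear norm inequality gives

$$T(W,H)\ge\frac{\|W\|_F\|H\|_F}{\sigma_k}\ge\frac{\sigma_1+\dots+\sigma_k}{\sigma_k}. \tag{1}$$

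Equality holds when both factors have singular values $\sqrt{\sigma_i}$. Hence the right side equals $T_*(V)$.

### 2.2. The Interlaced Algorithm

For $c$ in the range of $V$, we run Algorithm 1 of [2] from $x_0=0$ and $y_0=0$. At step $t$, it independently draws a column $w_i$ of $W$ and a column $He_j$ of $H$, with probabilities proportional to their squared norms. It then sets

$$x_t=x_{t-1}+\frac{w_i^T(c-Wx_{t-1})}{\|w_i\|^2}e_i,\qquad
y_t=y_{t-1}+\frac{(He_j)^T(x_t-Hy_{t-1})}{\|He_j\|^2}e_j. \tag{2}$$

Distributing these vector operations among processors does not change the iterates.

## 3. Random Matrices with a Prescribed Spectrum

Fix $m\ge n\ge k\ge2$ and $\sigma_1\ge\dots\ge\sigma_k>0$, and put $\sigma_i=0$ for $k<i\le n$. Let $p_1=\mathbf 1/\sqrt m$ and $q_1=\mathbf 1/\sqrt n$. Let $(p_2,\dots,p_n)$ and $(q_2,\dots,q_n)$ be independent, uniformly distributed orthonormal systems in $p_1^\perp$ and $q_1^\perp$. The model is

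$$V=\sum_{i=1}^n\sigma_ip_iq_i^T. \tag{3}$$

For $1\le s<n$, define

$$\tau_s=\Big(\sum_{i>s}\sigma_i^2\Big)^{1/2},\qquad
N_s=\sum_{i=2}^s\sigma_i+\sqrt s\,\tau_s,\qquad
\Phi_s=\frac{\sigma_1+\sqrt n\,\tau_s}{\sigma_k}+\frac{\tau_s^2}{\sigma_{n-s+1}^2}.$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. We also put $S=\sum_{i\ge2}\sigma_i$ and $L=\log(2m)$.

The ratio $\sigma_1/\tau_1$ is the mean of the entries of $V$ divided by their standard deviation. The thresholds start at $N_1=\tau_1$, satisfy $N_{s+1}\le2N_s$, and end at $N_{n-1}\in[S,2S]$. They therefore cover the range from $\tau_1$ to $S$ up to a factor of two.

## 4. Convergence Studies

Section 4.1 collects four lemmas. The worst case is treated in Section 4.2 and the random model in Section 4.3.

### 4.1. Auxiliary Lemmas

The first lemma shows that the cost governs the actual error from both sides. Its upper bound follows the argument of [1,2].

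**Lemma 1.** *For every factorization and every $c$ in the range of $V$, iteration (2) satisfies*

$$\mathbb E\|c-Vy_t\|^2\le(t+1)K(W)\,\varrho_{\max}^t\|c\|^2 .$$

*For some nonzero $c$ in that range, it satisfies $\mathbb E\|c-Vy_t\|^2\ge\varrho_{\max}^{2t}\|c\|^2$ for all $t$.*

**Proof.** Write $c=Wx$. If $\Pi_t$ is the projector onto the column of $H$ drawn at step $t$, then

$$x-Hy_t=(I-\Pi_t)(x-Hy_{t-1})+\Pi_t(x-x_t). \tag{4}$$

The two terms are orthogonal, and $\mathbb E\|c-Wx_t\|^2\le\varrho_W^t\|c\|^2$ by [3]. Thus

$$\mathbb E\|x-Hy_t\|^2\le\varrho_H\,\mathbb E\|x-Hy_{t-1}\|^2+\varrho_W^t\|c\|^2/\sigma_{\min}^2(W).$$

Iterating and multiplying by $\|W\|^2$ proves the upper bound.

For the lower bound, put $A=W^TW/\|W\|_F^2$, $B=HH^T/\|H\|_F^2$, and $g_t=\mathbb E(x-Hy_t)$. By (2) and (4),

$$g_0=x,\qquad g_t=(I-B)g_{t-1}+B(I-A)^tx .$$

First take $x$ to be a bottom eigenvector of $A$. Then $g_t=\phi_t(B)x$, where $\phi_0=1$ and $\phi_t(\lambda)=(1-\lambda)\phi_{t-1}(\lambda)+\lambda\varrho_W^t$. By induction, $\phi_t\ge\varrho_W^t$ on $[0,1]$, so $c^TWg_t\ge\varrho_W^t\|c\|^2$.

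Next take $x=(W^TW)^{-1}u$, where $u$ is a bottom eigenvector of $B$. Since $u^T(I-A)^tx\ge0$, we have $u^Tg_t\ge\varrho_Hu^Tg_{t-1}$. Hence $c^TWg_t=u^Tg_t\ge\varrho_H^t\|c\|^2$.

Finally, $\mathbb E\|c-Vy_t\|^2\ge\|Wg_t\|^2$, so one of these two choices proves the claim. □

**Lemma 2.** *Let $u_1,\dots,u_r$ be a uniformly distributed orthonormal basis of a fixed subspace. Fix vectors $x,y$, and fix $\lambda\in\mathbb R^r$ with $\sum_i\lambda_i=0$. For $t\ge2$, each of the following holds with probability at least $1-2e^{-t}$:*

$$|x^Tu_1|\le C\sqrt{t/r}\,\|x\|,\qquad
\Big|\sum_i\lambda_i(x^Tu_i)(y^Tu_i)\Big|\le\frac{Ct}r\|\lambda\|\|x\|\|y\| .$$

**Proof.** By projection and polarization, it suffices to treat a unit vector $x=y$ in the subspace. Then $(x^Tu_i)_i$ is distributed as $g/\|g\|$ for a standard Gaussian vector $g$. The length and direction of $g$ are independent. The $L^t$ norms of the two quantities are therefore at most

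$$r^{-1/2}\|g_1\|_{L^t}\le\sqrt{t/r}\quad\text{and}\quad r^{-1}\Big\|\sum_i\lambda_i(g_i^2-1)\Big\|_{L^t}\le Ct\|\lambda\|/r.$$

Apply Markov's inequality. □

We need three published facts. For a bounded set $Y$, write $\operatorname{rad}Y=\sup_{y\in Y}\|y\|$ and $\operatorname{wd}Y=\mathbb E\sup_{y\in Y}g^Ty$. Let $G$ be a $\nu\times r$ standard Gaussian matrix.

- **(F1)** If $U$ is a uniformly distributed $\nu\times r$ matrix with orthonormal columns and $f$ is a seminorm, then $\mathbb Ef(U)\le1.5\,\nu^{-1/2}\,\mathbb Ef(G)$ [10, Theorem 1].
- **(F2)** For bounded sets $D,Y$, we have $\mathbb E\sup_{x\in D,y\in Y}x^TGy\le C(\operatorname{rad}D\operatorname{wd}Y+\operatorname{wd}D\operatorname{rad}Y)$ [11, Theorem 8.7.1].
- **(F3)** For bounded $Y=-Y$, we have $\mathbb E\sup_{y\in Y}\big|\|Gy\|-\sqrt\nu\|y\|\big|\le C\operatorname{wd}Y$ [11, Theorem 9.1.1].

Fix $1\le s<n$, and put $\delta=C_0\sqrt{L/s}$ for a sufficiently large absolute constant $C_0$. A nonzero vector $h$ is *peaked* if $\|h\|\ge\delta\|h\|_1$. Let $P_s=[p_{n-s+1},\dots,p_n]$ and $Q_s=[q_{n-s+1},\dots,q_n]$.

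**Lemma 3.** *Fix $\xi_2,\dots,\xi_n\in[0,1]$ with $\sum_i\xi_i^2\le2s$, and let $X=\sum_{i\ge2}\xi_ip_iq_i^T$. With probability at least $0.99$, all of the following hold.*

*(i) If neither $w\in\mathbb R^m$ nor $h\in\mathbb R^n$ is peaked, then $|w^TXh|\le CL\|w\|_1\|h\|_1/\sqrt{mn}$.*

*(ii) Every peaked $h\in\mathbb R^n$ satisfies $\|Xh\|\le C\sqrt{s/n}\,\|h\|$ and $\|Q_s^Th\|\ge C^{-1}\sqrt{s/n}\,\|h\|$.*

*(iii) Statement (ii) holds with $X^T,P_s,m$ in place of $X,Q_s,n$.*

**Proof.** For $\nu\in\{m,n\}$, let $D_\nu=\{h\in\mathbb R^\nu:\|h\|_1\le1,\ \|h\|\le\delta\}$. Its width is at most $\mathbb E\|g\|_\infty\le\sqrt{2L}$, and orthogonal projection increases neither width nor radius. So for a uniform orthonormal frame $U$ in $\mathbf 1^\perp\subset\mathbb R^\nu$, (F1) and (F2) give

$$\mathbb E\sup_{h\in D_\nu,\,y\in Y}h^TUy\le\frac C{\sqrt\nu}\big(\delta\operatorname{wd}Y+\sqrt L\operatorname{rad}Y\big). \tag{5}$$

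Let $\Xi=\operatorname{diag}(\xi_i)$ and $Y_0=\Xi[q_2,\dots,q_n]^TD_n$. Apply (5) to the image of the unit ball under $\Xi$, which has width at most $\sqrt{2s}$ and radius at most one. This gives

$$\mathbb E\sup_{h\in D_n}\|Xh\|=\mathbb E\operatorname{rad}Y_0\le C\sqrt{L/n}. \tag{6}$$

Applying (5) to the singleton $\{\Xi g\}$ and averaging over $g$ gives $\mathbb E\operatorname{wd}Y_0\le C\sqrt{sL/n}$. Now condition on the $q_i$, apply (5) to $[p_2,\dots,p_n]$ and $Y_0$, and average. We obtain

$$\mathbb E\sup_{w\in D_m,\,h\in D_n}w^TXh\le CL/\sqrt{mn}. \tag{7}$$

If $h\ne0$ is not peaked, then $h/\|h\|_1\in D_n$. If $h$ is peaked, then $\delta h/\|h\|\in D_n$. Markov's inequality applied to (7) and (6) therefore proves (i) and the first part of (ii), each with probability at least $0.999$.

For the second part of (ii), let $G$ be an $s\times n$ Gaussian matrix and $\Pi_0=I-q_1q_1^T$. We may realize the range of $Q_s$ as the row space of $G\Pi_0$, so that $\|G\Pi_0h\|\le\|G\|\|Q_s^Th\|$. A peaked unit vector satisfies $|q_1^Th|\le1/(\delta\sqrt n)\le1/C_0$, and hence $\|\Pi_0h\|\ge1/2$. The set of these projected vectors has width at most $\sqrt{2L}/\delta=\sqrt{2s}/C_0$.

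For large $C_0$, (F3) and Markov's inequality show that $\|G\Pi_0h\|\ge\sqrt s/4$ for all peaked unit vectors, with probability at least $0.999$. With the same probability, $\|G\|\le C\sqrt n$. This proves (ii). The proof of (iii) is identical, and a union bound finishes the argument. □

The last lemma supplies a rectangular nonnegative substitute for the identity matrix. It is needed when $k<n$.

**Lemma 4.** *For $0\le d\le n/4$, there is a nonnegative $(n-d)\times n$ matrix $R$ with $\mathbf 1^TR=\mathbf 1^T$ whose $n-d$ singular values lie in $[1/(C\sqrt L),\,C\sqrt L]$. Its kernel has an orthonormal basis $Z\in\mathbb R^{n\times d}$ whose rows have norm at most $C\sqrt{d/n}$.*

**Proof.** For $d=0$, take $R=I$. Otherwise choose $\nu=2^\ell$ with $n/(4d)<\nu\le n/(2d)$. Let the rows of $\Psi\in\mathbb R^{(\nu-1)\times\nu}$ be the orthonormal Haar wavelets, and write $\Psi=\Psi_+-\Psi_-$ in positive and negative parts. Set

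$$R_0=\begin{pmatrix}I&I\\2\Psi_+&2\Psi_-\end{pmatrix}
=\begin{pmatrix}I&0\\|\Psi|&I\end{pmatrix}\begin{pmatrix}I&I\\\Psi&-\Psi\end{pmatrix},$$

where $|\Psi|=\Psi_++\Psi_-$. Wavelets of one scale have disjoint supports, so $|\Psi|$ has norm at most $\sqrt\ell$. The first factor and its inverse thus have norm at most $1+\sqrt\ell$. The second factor has orthogonal rows of length $\sqrt2$, and its kernel is spanned by $(\mathbf 1,-\mathbf 1)$.

The column sums of $R_0$ lie between $1$ and $1+2\sum_{j\ge1}2^{-j/2}<6$. Divide each column by its sum. This changes the singular values by a factor of at most six, and the unit kernel vector then has entries of modulus at most $6/\sqrt{2\nu}$. Let $R$ be the direct sum of $d$ copies of this matrix and an identity of size $n-2\nu d$. □

### 4.2. Worst-Case Analysis

**Theorem 1.** *(a) Let $V=WH$ be a nonnegative factorization of a matrix of rank $k\ge2$, rescaled so that $\|w_j\|=\|h_j\|$ for all $j$. With $K=K(V)$,*

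$$T(W,H)\le\frac k2\sqrt{K(K-k+6)}.$$

*(b) For every even $k\ge4$ and every real $K>k$, there is a nonnegative $(k+k^2/4)\times(k+2)$ matrix $V$ of rank $k$ with*

$$K(V)=K,\qquad T_+(V)=\frac k2(K-k+2).$$

*In particular, for even $k\ge6$, the supremum of $T_+(V)/K(V)$ over rank-$k$ matrices with $T_+(V)<\infty$ equals $k/2$.*

**Proof.** (a) Normalize $\sigma_k=1$. Write $w_j=\sqrt{d_j}\,u_j$ and $h_j=\sqrt{d_j}\,v_j$ with nonnegative unit vectors $u_j,v_j$. Dropping nonnegative cross terms gives

$$\sum_jd_j^2(v_j^Ty)^2\le\|Vy\|^2\qquad(y\ge0). \tag{8}$$

Summing over the coordinate vectors gives $\sum_jd_j^2\le K$. Therefore $\|W\|_F^2=\sum_jd_j\le\sqrt{kK}$.

Let $z=z_+-z_-$ be a unit vector in the row space of $V$, and put $\alpha=\|z_+\|$ and $\beta=\|z_-\|$. Since $|v_j^Tz|\le\max\{v_j^Tz_+,v_j^Tz_-\}$,

$$(v_j^Tz)^4\le\alpha^2(v_j^Tz_+)^2+\beta^2(v_j^Tz_-)^2 .$$

Write $\|Vz_+\|=\alpha a$ and $\|Vz_-\|=\beta b$, taking $a=0$ if $\alpha=0$ and $b=0$ if $\beta=0$. The Cauchy–Schwarz inequality and (8) give

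$$\|Hz\|^4\le k\sum_jd_j^2(v_j^Tz)^4\le k(\alpha^4a^2+\beta^4b^2).$$

Because $z_+\perp z_-$, we have $a^2+b^2\le\sigma_1^2+\sigma_2^2\le K-k+2$. Put $r=\alpha a-\beta b$ and $r'=\beta a+\alpha b$. Then $|r|\le\|Vz\|$ and $r^2+r'^2=a^2+b^2$. Using $(\alpha^2-\beta^2)^2+(2\alpha\beta)^2=1$, we find

$$\alpha^4a^2+\beta^4b^2=\big((\alpha^2-\beta^2)r+\alpha\beta r'\big)^2+\alpha^2\beta^2r^2\le r^2+\frac{r'^2}4+\frac{r^2}4 .$$

Since $\|Vz\|\ge1$, it follows that $\|Hz\|^4\le\frac k4(K-k+6)\|Vz\|^4$. The matrix $H$ maps the row space of $V$ onto $\mathbb R^k$, so

$$\sigma_{\min}^{-2}(W)\le\tfrac12\sqrt{k(K-k+6)}.$$

This bounds $K(W)$ as claimed. Transposition gives the same bound for $K(H)$.

(b) Let $k=2\ell$ and $\varepsilon^2=2/(K-k)$. Let $M$ be the $\ell^2\times k$ zero–one edge–vertex incidence matrix of the complete bipartite graph with two sides of size $\ell$. Let $\chi_1,\chi_2$ be the indicator vectors of the sides. Define

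$$W_0=\begin{pmatrix}\varepsilon I\\M/\sqrt\ell\end{pmatrix},\qquad
H_0=\begin{pmatrix}\varepsilon I&\chi_1/\sqrt\ell&\chi_2/\sqrt\ell\end{pmatrix},\qquad V=W_0H_0 .$$

With $u=(\chi_1+\chi_2)/\sqrt k$ and $v=(\chi_1-\chi_2)/\sqrt k$,

$$W_0^TW_0=(1+\varepsilon^2)I+uu^T-vv^T,\qquad H_0H_0^T=\varepsilon^2I+uu^T+vv^T .$$

The nonzero squared singular values of $V$ are the eigenvalues of the product of these two matrices. They are $(2+\varepsilon^2)(1+\varepsilon^2)$ once and $\varepsilon^2(1+\varepsilon^2)$ with multiplicity $k-1$. Hence $K(V)=k+2\varepsilon^{-2}=K$. Moreover,

$$K(H_0)=K\le K(W_0)=k(1+\varepsilon^{-2})=\tfrac k2(K-k+2).$$

Now let $V=WH$ be any nonnegative factorization. The top $k\times k$ block $W'$ of $W$ and the left $k\times k$ block $H'$ of $H$ satisfy $W'H'=\varepsilon^2I$. A nonnegative matrix with a nonnegative inverse is a scaled permutation matrix. Since $WH'=\varepsilon W_0$, it follows that $W=W_0D$ for a positive diagonal $D$, up to the order of the columns. Testing $W_0D$ on $D^{-1}v$ gives

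$$K(W)\ge\frac{1+\varepsilon^2}{k\varepsilon^2}\Big(\sum_jD_{jj}^2\Big)\Big(\sum_jD_{jj}^{-2}\Big)\ge k(1+\varepsilon^{-2}).$$

This proves (b). The final assertion follows from (a) and from (b) with $K\to\infty$. □

### 4.3. Analysis of the Random Model

**Theorem 2.** *There is an absolute constant $C$ with the following property. For the matrix (3) and any fixed $1\le s<n$, each of the following conclusions holds with probability at least $0.99$.*

*(a) If $\sigma_1\le N_s/(CL)$, then $T_+(V)\ge\Phi_s/C$.*

*(b) If $\sigma_1\ge CL^CN_s$, then $T_+(V)\le CL^C\Phi_s$.*

*(c) If $\sigma_1\ge CLS$, then $T_+(V)=T_*(V)$.*

**Proof of (a).** We show that nonnegativity forces one factor to put substantial weight on peaked vectors. That factor cannot then be small on the bottom singular subspace of $V$, so the other factor must be ill-conditioned.

Choose $\xi_i=1$ for $2\le i\le s$. For $i>s$, choose $\xi_i=\min\{1,\sqrt s\,\sigma_i/\tau_s\}$, or $\xi_i=0$ if $\tau_s=0$. Then $\sum_i\xi_i^2\le2s$, and the matrix $X$ of Lemma 3 satisfies

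$$\operatorname{tr}(X^TV)=\sum_i\xi_i\sigma_i\ge N_s/2. \tag{9}$$

Indeed, the sum equals $N_s$ unless $\sigma_{s+1}>\tau_s/\sqrt s$. In that case it is at least $\sum_{i=2}^{s+1}\sigma_i$, which is at least each of the two terms of $N_s$.

Assume the conclusions of Lemma 3, and let $V=WH$ be any nonnegative factorization. Nonnegativity gives

$$\sum_j\|w_j\|_1\|h_j\|_1=\mathbf 1^TV\mathbf 1=\sigma_1\sqrt{mn}.$$

By (i), the indices for which neither $w_j$ nor $h_j$ is peaked contribute at most a constant times $L\sigma_1$ to $\operatorname{tr}(X^TV)=\sum_jw_j^TXh_j$. This is at most $N_s/4$ if the constant in the hypothesis is large enough. By (9), the sum of $|w_j^TXh_j|$ is therefore at least $N_s/8$ either over the indices with $h_j$ peaked or over those with $w_j$ peaked.

In the first case, let $H_J$ consist of the peaked rows of $H$. By (ii) and the Cauchy–Schwarz inequality, $N_s\le C\sqrt{s/n}\,\|W\|_F\|H_J\|_F$. Thus

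$$\|W\|_F\|H_J\|_F\ge\sqrt n\,\tau_s/C. \tag{10}$$

Together with (1), this gives $T(W,H)\ge(\sigma_1+\sqrt n\,\tau_s)/(C\sigma_k)$. The lower estimate in (ii) gives

$$s\,\sigma_{n-s+1}^2\ge\|VQ_s\|_F^2\ge\sigma_{\min}^2(W)\|HQ_s\|_F^2\ge\frac s{Cn}\,\sigma_{\min}^2(W)\|H_J\|_F^2 .$$

Multiplying by $K(W)/s$ and using (10), we obtain $K(W)\,\sigma_{n-s+1}^2\ge\tau_s^2/C$. This supplies the second term of $\Phi_s$. If that term is infinite, the inequality is impossible.

The second case follows by transposition, using (iii) and $m\ge n$. □

**Proof of (c).** Let $o_1,\dots,o_k$ be the discrete cosine basis of $\mathbb R^k$. It has $o_1=\mathbf 1/\sqrt k$ and entries of modulus at most $\sqrt{2/k}$. The factors

$$W=\sum_{i\le k}\sqrt{\sigma_i}\,p_io_i^T,\qquad H=\sum_{i\le k}\sqrt{\sigma_i}\,o_iq_i^T$$

attain $T_*(V)$. Each column of $W$ is $\sqrt{\sigma_1/(mk)}\,\mathbf 1$ plus a uniformly oriented vector in $p_1^\perp$ of length at most $\sqrt{2S/k}$. By Lemma 2 and a union bound, with probability at least $0.999$ all coordinates of these vectors have modulus at most $C\sqrt{LS/(mk)}$. Hence $W\ge0$ under the hypothesis. The same argument applies to $H$. □

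**Proof of (b).** Write $a\preceq b$ for $a\le CL^Cb$, and abbreviate $\tau=\tau_s$ and $N=N_s$. Assume $\sigma_1\ge\Gamma^2N$, where $\Gamma$ is a sufficiently large constant times a sufficiently large power of $L$. The constants hidden in $\preceq$ do not depend on $\Gamma$ until Step 6.

*Step 1: Reductions.* Let $C_1\ge1$ be a constant for which (c) holds. If $\sigma_1\ge C_1LS$, then (c) gives $T_+(V)\le2\sigma_1/\sigma_k\le2\Phi_s$. Otherwise, the bound $S\le N+\sqrt n\,\tau$ and the choice $\Gamma^2\ge2C_1L$ give

$$\sigma_1\le2C_1L\sqrt n\,\tau. \tag{11}$$

In particular, $\tau>0$. Put $\eta=N/\tau$. By taking $\Gamma$ large, we ensure that

$$\sqrt s\le\eta\le\varepsilon_0\sqrt n$$

for a small absolute constant $\varepsilon_0\le1/2$. We may assume $\Phi_s<\infty$, so $\hat\sigma:=\sigma_{n-s+1}>0$. It follows that

$$d:=n-k<s\le n/4,\qquad k-1\ge3n/4,\qquad \tau^2\ge n\hat\sigma^2/2 .$$

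*Step 2: Splitting the spectrum.* Put

$$\lambda=\tau/\eta,\qquad \omega=\min\{\hat\sigma,\ (2\tau\sigma_k/\sqrt n)^{1/2}\}.$$

Then $\sigma_k\le\omega\le\hat\sigma\le\lambda$. Define

$$\omega_1=\Gamma\tau,\qquad
\omega_i=\begin{cases}\min\{\sigma_i,\sqrt{\lambda\sigma_i}\},&2\le i\le s,\\ \max\{\sigma_i,\omega\},&s<i\le k,\end{cases}
\qquad\theta_i=\frac{\sigma_i}{\omega_i}.$$

We have $\theta_1\ge\Gamma\eta$. For all $i\le k$, we also have $\omega_i\ge\omega$ and $\theta_i\ge\sigma_k/\omega$. Fewer than $s$ indices satisfy $\sigma_i<\omega$, so

$$\sum_{i=2}^k\omega_i^2\le\lambda N+\tau^2+s\omega^2\le3\tau^2,\qquad
\sum_{i=2}^k(\theta_i-1)^2\le\frac N\lambda+s\le2\eta^2. \tag{12}$$

In particular, the mean $\bar\theta$ of $\theta_2,\dots,\theta_k$ is at most two.

*Step 3: The factors.* Take $R$ and $Z$ from Lemma 4. Note that $\mathbf 1^TZ=\mathbf 1^TRZ=0$. Put

$$P=[p_1,\dots,p_k],\quad Q=[q_1,\dots,q_k],\quad U=[q_{k+1},\dots,q_n],$$

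and let $F=R(I+UZ^T)$ and $B=FQ$. When $d=0$, all terms containing $U$ or $Z$ are absent.

By (F1) and (F2), $\mathbb E\|Z^TU\|\le C\sqrt{d/n}$. For small $\varepsilon_0$, we thus have $\|Z^TU\|\le1/4$ with probability at least $0.999$. On this event, take $y$ orthogonal to the columns of $U$, and put $z=Z^Ty$. The component of $y+Uz$ orthogonal to $\ker R$ has squared length

$$\|y\|^2+\|z\|^2-\|(I+Z^TU)z\|^2\ge\tfrac7{16}\|y\|^2 .$$

Hence $B$ is invertible, and $\|F\|,\|B\|,\|B^{-1}\|\le C\sqrt L$. Define

$$W=P\operatorname{diag}(\omega_i)B^{-1},\qquad H=B\operatorname{diag}(\theta_i)Q^T .$$

Then $WH=V$. The next two steps use Lemma 2 at most $Cm^2$ times. We take $t$ to be a large multiple of $L$, so that the total failure probability is at most $0.001$.

*Step 4: $W$ is nonnegative.* Since $\mathbf 1^TR=\mathbf 1^T$ and $\mathbf 1^TU=0$, we have $\mathbf 1^TB=\sqrt n\,e_1^T$. The first row of $B^{-1}$ is therefore $\mathbf 1^T/\sqrt n$, and

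$$w_j=\frac{\Gamma\tau}{\sqrt{mn}}\mathbf 1+\sum_{i=2}^k\omega_i(q_i^Ta_j)\,p_i,\qquad a_j=QB^{-1}e_j. \tag{13}$$

The vector $a_j$ is the unique solution of $Fa=e_j$ and $U^Ta=0$. It depends only on $U$, and $\|a_j\|\preceq1$. Given $U$, the vectors $q_2,\dots,q_k$ form a uniform orthonormal basis of a fixed subspace. Lemma 2 gives $|q_i^Ta_j|\preceq n^{-1/2}$.

Now condition on all the $q_i$. By (12), the sum in (13) is a uniformly oriented vector in $p_1^\perp$ of length $\preceq\tau/\sqrt n$. By Lemma 2, its coordinates have modulus $\preceq\tau/\sqrt{mn}$. Thus $W\ge0$ for large $\Gamma$.

*Step 5: $H$ is nonnegative.* Let $\Pi=I-q_1q_1^T-UU^T$, and put $\gamma=d/(n-1)$. Since $Fq_1=Rq_1$, expanding $H=F\sum_{i\le k}\theta_iq_iq_i^T$ gives

$$H=\theta_1Rq_1q_1^T+\bar\theta(1-\gamma)R(I-q_1q_1^T)+E_1-\bar\theta E_2+\bar\theta E_3, \tag{14}$$

where

$$E_1=F\sum_{i=2}^k(\theta_i-\bar\theta)q_iq_i^T,\qquad
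E_2=R\big(UU^T-\gamma(I-q_1q_1^T)\big),\qquad E_3=RUZ^T\Pi .$$

We bound the moduli of the entries of these three matrices.

- For $E_1$, condition on $U$. Lemma 2 and (12) give the bound $\preceq\eta/n$.
- For $E_2$, apply Lemma 2 to $q_2,\dots,q_n$ with weights $-\gamma$ for $i\le k$ and $1-\gamma$ for $i>k$. These weights sum to zero and have norm at most $\sqrt d$. The bound is $\preceq\sqrt d/n$.
- The $(j,l)$ entry of $E_3$ is the inner product of $U^TR^Te_j$ and $Z^T\Pi e_l$. Both vectors have length $\preceq\sqrt{d/n}$, by Lemmas 2 and 4 and the inequality $\|Z^T\Pi e_l\|\le\|Z^Te_l\|+\|U^Te_l\|$. Given the range of $U$, the second vector is fixed, while the first has fixed length and is uniformly oriented in $\mathbb R^d$. Lemma 2 gives the bound $\preceq\sqrt d/n$.

Since $\sqrt d\le\eta$, the last three terms of (14) have entries of modulus $\preceq\eta/n$. Since $R\ge0$, the first two terms add up to at least $(\theta_1-2)Rq_1q_1^T$. Every row sum of $R$ is at least the Euclidean norm of that row, and hence at least $1/(C\sqrt L)$. The first two terms therefore contribute at least $(\Gamma-2)\eta/(Cn\sqrt L)$ to every entry. Thus $H\ge0$ for large $\Gamma$.

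*Step 6: The cost.* Fix $\Gamma\preceq1$ large enough for the preceding steps. By (12) and the bounds on $B$,

$$K(W)\preceq\frac{\tau^2}{\omega^2}\le\frac{\tau^2}{\hat\sigma^2}+\frac{\sqrt n\,\tau}{2\sigma_k}\le\Phi_s .$$

By (11) and (12), $\sum_{i\le k}\theta_i^2\preceq n$. Therefore

$$K(H)\preceq\frac{n\omega^2}{\sigma_k^2}\le\frac{2\sqrt n\,\tau}{\sigma_k}\le2\Phi_s .$$

This completes the proof. □

## 5. Complexity Analysis

Consider the number of steps of (2) needed to ensure $\mathbb E\|c-Vy_t\|^2\le\epsilon\|c\|^2$ for every $c$ in the range of $V$, where $0<\epsilon<1$. By Lemma 1, for a factorization of cost $T$ this number lies between $\frac12(T-1)\log(1/\epsilon)$ and $CT\log(T/\epsilon)$. We apply this to four families.

### 5.1. Slowdown Caused by Factorization

Take $K=3k$ in Theorem 1(b). Randomized Gauss–Seidel on $V$ needs at most $\lceil3k\log(1/\epsilon)\rceil$ steps [3]. On every nonnegative factorization of $V$, iteration (2) needs at least $\frac12k^2\log(1/\epsilon)$ steps for some right-hand side.

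### 5.2. Loss of the Square Root

In model (3), let $m=n=k$ be a large multiple of four. Take $\sigma_i=1$ for $2\le i\le n/2$ and $\sigma_i=1/\kappa$ for $i>n/2$, where $\kappa\ge1$. Apply Theorem 2(a) with $s=n/4$ and Theorem 2(b) with $s=1$. With probability at least $0.98$,

$$CL^C\sqrt n\le\sigma_1\le\frac n{CL}\quad\Longrightarrow\quad \frac{n\kappa^2}C\le T_+(V)\le CL^Cn\kappa^2,$$

whereas $T_*(V)\le2n\kappa$. At the upper end of this range, the standard deviation of the entries is only $O(L/\sqrt n)$ times their mean. Increasing $\sigma_1$ by a further factor of order $L^2$ restores $T_+(V)=T_*(V)$, by Theorem 2(c).

### 5.3. A Gradual Transition

Let $m=n=k$ and $\sigma_i=n+1-i$ for $i\ge2$. Let $\sigma_1=n^{3/2+a}$ for a fixed $0<a<1/2$. For $s\le n/2$, the threshold $N_s$ has order $\sqrt s\,n^{3/2}$, and $\Phi_s$ has order $n^2+n^3/s^2$. Choose $s$ within logarithmic factors of $n^{2a}$ in parts (a) and (b). For large $n$, with probability at least $0.98$,

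$$T_+(V)=n^{\max\{2,\;3-4a\}+o(1)},$$

while $T_*(V)$ has order $n^2$. Nonnegativity thus costs a power of $n$ exactly when $a<1/4$.

Repeating all rows and all columns equally often changes none of $K$, $T_*$, and $T_+$, because the factors inherit the repetitions. The behavior in Sections 5.2 and 5.3 therefore also occurs with $k$ much smaller than $m$ and $n$.

### 5.4. Random Matrices of Low Rank

If $k\le n/2$ in model (3), then $N_{k-1}\ge S$ and $\Phi_{k-1}=\infty$. So no nonnegative factorization of inner dimension $k$ exists when $\sigma_1\le S/(CL)$, and $T_+(V)=T_*(V)$ when $\sigma_1\ge CLS$. Each statement holds with probability at least $0.99$.

## 6. Conclusions

We have studied how far the rate in [2] can be improved by the choice of an exact nonnegative factorization with inner dimension equal to the rank. In the worst case, the best choice increases the cost by a factor approaching $k/2$, and this constant is exact for even $k\ge6$. In the random model (3), the quantities $N_s$ and $\Phi_s$ describe the optimal cost for every spectrum, up to logarithmic factors in the threshold and in the cost. We have not determined the best powers of these logarithms. The analysis also leaves open the effect of larger inner dimensions and of other sampling probabilities.
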